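# Approximate Pure Nash Equilibria in Bandwidth Allocation Games of Moderate Size: The Threshold $1+(2-\sqrt3)\delta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $\delta$-share bandwidth allocation game (BAG), $n$ players place demands on $m$ resources. No demand exceeds a fraction $\delta\le1$ of a capacity, and overloaded resources are shared proportionally. For small $\delta$, the least factor $\alpha$ that guarantees an $\alpha$-approximate pure Nash equilibrium was known to lie between roughly $1+0.17\delta$ and $1+0.5\delta$. We ask how this threshold depends on the size $nm$ of the game.

We show that the factor $1+(2-\sqrt3)\delta+O(\delta^2\log^2(nm))$ always suffices, and that games of size polynomial in $1/\delta$ can require $1+(2-\sqrt3)\delta-O(\delta^2)$. This determines the threshold to first order for all size bounds between $\delta^{-7}$ and $2^{o(1/\sqrt\delta)}$. If $\delta\le1/3$ and no resource is ever overbooked by more than a third, we determine the threshold exactly, for games of any size. Deciding existence for a fixed factor strictly between $1$ and this value is NP-complete. Finally, we consider games in which every resource is always fully used. Here the factor drops to $1+O(\delta^{3/2}\log(nm))$, and yet sufficiently large games require $1+\Omega(\delta)$.

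## 1 Introduction

A network provider usually serves many customers, each of whom requests a small part of its bandwidth. When the requests exceed the capacity, all customers are throttled by the same factor. They may then move their traffic to other providers, which affects everyone else. Drees, Feldotto, Riechers and Skopalik [6] model this situation as a *bandwidth allocation game*. They show that pure Nash equilibria can fail to exist, however small the customers are. If no customer requests more than a fraction $\delta$ of any capacity, however, there is a state in which nobody can gain a factor of more than $1+O(\delta)$.

Their bounds on this factor differ by almost a factor of three in the linear term, and they do not depend on the number of customers or providers. Moreover, their counterexample and the worst case of their analysis both occur at the saturation point, where a resource just starts to throttle. This suggests the question we study. *How unstable can a game of a given size be, and is the saturation point the cause?* For games of moderate size we find the exact linear term, and it is indeed due to the saturation point. Very large games have a second source of instability of the same order.

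**Related Work.** BAGs are budget games [7] with bounded demands, and they generalize market sharing games [9]. The closest work is [6]. It gives a lower bound $\alpha^l_\delta=1+(3-2\sqrt2)\delta+O(\delta^2)$ and an upper bound $\alpha^u_\delta=1+\delta/2+O(\delta^2)$ on the threshold, and it proves NP-hardness below $\alpha_\delta^l$. We are not aware of a published improvement of either bound.

With resource-dependent demands, only affine costs guarantee exact equilibria [11]. Approximate equilibria of weighted congestion games are usually obtained from one fixed approximate potential, such as the integral of the cost function plus a correction term [3, 5, 10]. Christodoulou et al. [4] prove non-existence results for these games and turn them into NP-hardness. Siialov, Suzdaltsev and Zhukov [13] treat resource-dependent weights from a fixed interval. For a fixed set of resources and a growing population, they obtain equilibria with vanishing error from the integral potential.

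We borrow several ideas. Grouping players by the scale of their utilities is due to Caragiannis et al. [2]. Repeated maximization with penalties around earlier maximizers follows the variational principles of Ekeland [8] and of Borwein and Preiss [1]. Forcing strategies by iterated dominance is used for the price of stability in [5]. Section 5 relies on increasing sequences with indistinguishable subsequences [12] and on the standard moment argument for de Finetti's theorem.

**Our Contribution.** Let $c=2-\sqrt3\approx0.268$.

- Every $\delta$-share BAG with $\delta\le1$ has a $(1+c\delta+O(\delta^2\log^2(nm)))$-approximate pure Nash equilibrium (Theorem 3.1). No single potential for all resources gives the constant $c$, so we adapt each resource's potential to the equilibrium being constructed. The proof yields neither convergence of improvement moves nor an efficient algorithm.
- For every $\delta\le1$ we raise the lower bound from $\alpha_\delta^l$ to an explicit value $\alpha^*_\delta=1+c\delta-O(\delta^2)$. Games of size at most $\delta^{-7}$ attain this linear term (Theorem 4.5). For $1<\alpha<\alpha^*_\delta$, deciding existence is NP-complete (Theorem 4.7).
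- If $\delta\le1/3$ and the total demand never exceeds $4/3$ of a capacity, the threshold is exactly $\alpha_\delta^*$ (Theorem 4.8).
- If every resource is always fully used, the factor $1+O(\delta^{3/2}\log(nm))$ suffices (Theorem 5.1). The dependence on the size cannot be removed: for small $\delta$, some such games have no $(1+\delta/20)$-approximate equilibrium (Theorem 5.3).

We do not settle whether the linear term is still $c\delta$ when neither the size nor the load is restricted.

## 2 Model and Preliminaries

A BAG has $n$ players and $m$ resources with capacities $b_r>0$. Player $i$ chooses a demand vector $s_i$ from a finite set $\mathcal S_i\subset\mathbb R^m_{\ge0}$. The game is *$\delta$-share* if $s_i(r)\le\delta b_r$ for all strategies and resources. We assume $0<\delta\le1$ throughout. The *relative demand* of $i$ on $r$ is $s_i(r)/b_r$, and the *load* $T_r(s)$ is the sum of the relative demands on $r$. With $g(T)=1/\max(1,T)$, the utility of player $i$ is
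$$u_i(s)=\sum_r s_i(r)\,g(T_r(s)).$$
An *$\alpha$-move* is a unilateral change that increases the mover's utility by a factor of more than $\alpha$. A profile without $\alpha$-moves is an *$\alpha$-approximate pure Nash equilibrium* ($\alpha$-NE).

The *size* of the game is $nm$, regardless of the number of strategies. We write $\Lambda=\log_2(nm)$. A game is *saturated* if $T_r(s)\ge1$ for all $r$ and $s$. A *background load* is a load caused by players with a single strategy, and these players count towards $n$.

Since $Tg(T)$ is nondecreasing and $\max(1,t+\delta)\le(1+\delta)\max(1,t)$, we have
$$t\,(g(t)-g(T))\le(T-t)\,g(T)\quad\text{for }t\le T,\qquad\qquad g(t)\le(1+\delta)\,g(t+\delta).\tag{1}$$
By the first inequality, when a player changes her strategy, the gains of the other players add up to at most her old utility.

The *state* $X_r(s)$ of a resource is the multiset of its nonzero relative demands. When a demand $x\le\delta$ is added to a state $X$, we always write $t$ for the old load, $T=t+x$ for the new load, and $u=xg(T)$. The *marginal* of a function $f$ on states is $\partial f=f(X\cup\{x\})-f(X)$.

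Let $\Phi(s)=\sum_r b_rf_r(X_r(s))$, and let player $i$ move from $s$ to $s'$. Suppose the marginals of her old and new demands, with respect to the demands of the others, lie in $[au,a'u]$. Then
$$\Phi(s')-\Phi(s)\ge a\,u_i(s')-a'\,u_i(s).\tag{2}$$

The potential of [6] uses $\phi(T)=\int_0^Tg$. Its error $e=\partial\phi-u$ satisfies
$$0\le e\le\delta u,\qquad\text{and}\qquad\frac{x^2}{2T^2}\le e\le\frac{x^2}{2tT}\quad\text{if }t\ge1.\tag{3}$$
In particular, a $(1+\delta)$-NE always exists. If $n=1$ or $n<1/\delta$, no resource is ever overloaded and an exact equilibrium exists. In Theorems 3.1 and 5.1 we may therefore assume $n\ge\max(2,1/\delta)$.

## 3 Existence of Approximate Pure Nash Equilibria

**Theorem 3.1.** *Every $\delta$-share BAG with $\delta\le1$ has a $(1+c\delta+O(\delta^2\Lambda^2))$-NE. The hidden constant is absolute.*

We first explain why one potential is not enough. Let $1/\delta$ be an integer, and start with load $3$ made of demands $\delta$.

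1. Remove demands until the load is $1$.
2. Exchange the remaining ones, one at a time, for demands $\delta^2$, always adding before removing.
3. Add demands $\delta^2$ up to load $3$, and then demands $\delta$ up to load $6$.
4. Remove all demands $\delta^2$, which restores the initial state.

The values $u$ of the removals add up to $1+\ln6+O(\delta)$. By (3), those of the additions are larger by $(\frac13+\frac12-\frac1{12})\delta+O(\delta^2)$. A function whose marginals always lie in $[u,\alpha u]$ therefore needs $\alpha-1\ge\frac{3\delta}{4(1+\ln 6)}-O(\delta^2)$, and $\frac3{4(1+\ln6)}>c$.

This cycle needs a large range of loads. We will give each resource a potential that is accurate only near one load, and make sure that the resource ends up there. Let $\lambda_r(s)=\ln\max(1,T_r(s))$.

**Definition 3.2.** A family $(\psi_y)_{y\in\mathbb R}$ of functions on states is *$A$-admissible* if, for all states and all $y,y'$,
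$$|\partial\psi_y|\le A\delta u\qquad\text{and}\qquad|\psi_y-\psi_{y'}|\le A\delta|y-y'|.$$
For a vector $y=(y_r)$, let $\Phi_y(s)=\sum_rb_r\big(\phi(T_r(s))+\psi_{y_r}(X_r(s))\big)$.

**Lemma 3.3.** *For every $A\ge1$ there is a constant $C\ge 2$ with the following property. Let $(\psi_y)$ be $A$-admissible and $n\ge\max(2,1/\delta)$. Let $\theta,\tau\in(0,1]$ satisfy $\theta\tau\ge C\delta$ and $\theta\Lambda\le1$. Then there are a profile $s$ and a vector $y$ such that*

*(a) $|y_r-\lambda_r(s)|\le C\tau\Lambda$ for every resource $r$;*

*(b) $\Phi_y(s')-\Phi_y(s)\le C\theta\delta\Lambda\,u_i(s')$ whenever $s'$ arises from $s$ by a best response of a player $i$.*

*Proof.* Hidden constants in this proof depend only on $A$. Since $\delta\le1/C$, we may assume that $\delta$ is small. Let $U_i=\max_{s_i}\sum_rs_i(r)$, and ignore players with $U_i=0$. All loads are at most $n$, so a best response gives player $i$ at least $U_i/n$.

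We work in rounds $k=0,1,\dots$ with scales $V_k=2^{-k}V_0$. In round $k$, player $i$ is *small* if $U_i<V_k/n$, *large* if $U_i>nV_k$, and *medium* otherwise. Each player is medium in $O(\Lambda)$ rounds. A resource is *small* in round $k$ if $b_r\le\delta V_k/(nm)$.

Let $y^0=0$. In round $k$, let $s^k$ be a maximizer of
$$F_k=\Phi_{y^k}-\theta\delta\sum_{j<k}D_j.$$
The penalty $D_j(s)$ is a sum over the players with $s_i\ne s^j_i$. Such a player contributes $0$, $u_i(s)$ or $V_j$, according to whether she is small, medium or large in round $j$.

Let $y^1=\lambda(s^0)$. For $k\ge1$, let $\Delta^k_r=\lambda_r(s^k)-\lambda_r(s^{k-1})$ and
$$y^{k+1}_r=\begin{cases}y^k_r+\Delta^k_r&\text{if $r$ is small in round $k$, or }|\Delta_r^k|>\tau,\\ y^k_r&\text{otherwise.}\end{cases}$$
Put $E_k=\sum_rb_r|y_r^{k+1}-y^k_r|$. As $E_0$ does not depend on $V_0$, we can choose $V_0>0$ with $E_0\le\theta V_0/(4A)$.

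*Step 1: the penalties are cheap.* Let $s'$ arise from $s=s^k$ by a best response of $i$. We bound the increase of $\sum_{j<k}D_j$.

- Her own terms grow by $O(\Lambda)u_i(s')$ over the rounds in which she is medium.
- They grow by at most $2U_i/n\le2u_i(s')$ over the rounds in which she is large.
- The other players gain at most $u_i(s)\le u_i(s')$ in total, and each utility occurs in $O(\Lambda)$ penalties.

Since $s$ maximizes $F_k$, the pair $(s^k,y^k)$ satisfies (b).

The marginals of $\phi+\psi_y$ are $(1\pm O(\delta))u$. By (2) and $\theta\Lambda\le1$, the profile $s^k$ is therefore a $(1+O(\delta))$-NE. A deviation raises each load by at most $\delta$, so (1) gives
$$\sum_ra(r)\,g(T_r(s^k))\le(1+O(\delta))\,u_i(s^k)\qquad\text{for all $i$ and all }a\in\mathcal S_i.\tag{4}$$

*Step 2: the changes decay.* We prove $E_k\le\theta V_k/(4A)$ by induction. Assume this for $k$, and write $\tilde s=s^k$ and $s=s^{k+1}$. We have $F_k(\tilde s)\ge F_k(s)$, $F_{k+1}(s)\ge F_{k+1}(\tilde s)$ and $D_k(\tilde s)=0$. Hence
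$$\theta\delta D_k(s)\le2A\delta E_k\le\theta\delta V_k/2.$$
So the set $M$ of players with $s_i\ne\tilde s_i$ contains no player who is large in round $k$. Moreover, $W:=\sum_{i\in M}u_i(s)\le V_k/2+V_k$.

Let $T_r,\tilde T_r$ be the loads under $s,\tilde s$, and let $g_r=g(T_r)$ and $\tilde g_r=g(\tilde T_r)$. By (4) for $s$ and by (1),
$$\tilde W:=\sum_{i\in M}u_i(\tilde s)\le\sum_{i\in M}\sum_r\tilde s_i(r)g_r+\sum_{r:T_r>\tilde T_r}b_r\tilde T_r(\tilde g_r-g_r)\le(1+O(\delta))W+W.$$
Now apply (4) to both profiles and sum over $M$:
$$\sum_rb_r(T_r-\tilde T_r)(\tilde g_r-g_r)=\sum_{i\in M}\sum_r\big(s_i(r)-\tilde s_i(r)\big)(\tilde g_r-g_r)\le O(\delta)(W+\tilde W).$$
With $\Delta=\Delta_r^{k+1}$, we have $(T_r-\tilde T_r)(\tilde g_r-g_r)\ge2\cosh\Delta-2\ge\Delta^2$. Thus, for a constant $C_1$,
$$\sum_rb_r(\Delta^{k+1}_r)^2\le C_1\delta V_{k+1}.\tag{5}$$
Since $|\Delta|\le\ln n$, the small resources contribute at most $\delta V_{k+1}$ to $E_{k+1}$. By (5), the others contribute at most $C_1\delta V_{k+1}/\tau$. For $C\ge4A(C_1+1)$ this completes the induction.

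*Step 3: termination.* Eventually all players are large. From then on, $s^k$ and $y^k$ are constant by Step 2. Call the limits $s$ and $y$. They satisfy (b) by Step 1.

The difference $\lambda_r(s)-y_r$ is the sum of those $\Delta_r^k$ that the update rule ignored. Let $k_0\ge1$ be the first round in which $r$ is not small. Nothing is ignored earlier. By (5), a change ignored in round $k_0+j$ has absolute value at most
$$\min\big(\tau,\sqrt{C_1nm\,2^{-j}}\big).$$
Since $\tau\ge\delta\ge1/n$, these numbers add up to $O(\tau\Lambda)$. This proves (a). ∎

Next we construct a correction that is accurate for loads up to $2.1$.

**Lemma 3.4.** *Let $\delta\le1/200$. There is a function $\psi$ on states with $|\psi|=O(\delta)$ and $|\partial\psi|=O(\delta)u$ such that, whenever $T\le2.1$,*
$$-O(\delta^2)\,u\le e+\partial\psi\le(c\delta+O(\delta^2))\,u.\tag{6}$$

*Proof.* Let $d=\frac12-c$, which equals $c-c^2/2$, and let $h(T)=1/(2T^2)$. Let $H(z)=\int_0^z\min(w,c\delta)\,dw$ for $z\ge0$, and $H(z)=0$ for $z<0$. Let $\omega$ be $1$ on $[0,3]$, $0$ on $[4,\infty)$ and linear in between. For a state with load $L$ whose demands have the sum of squares $Q\le\delta L$, define
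$$\psi=\omega(L)\Big(-H(1-L)+\delta\int_1^{\max(1,L)}(d-h(w))^+\,dw-dQ\Big).$$
For loads up to $5$, the bracket is $O(\delta)$ and has marginals $O(\delta x)$. This gives the first two claims.

For (6), note that $H$ is convex with slope at most $c\delta$. Further, $H(x)/x^2$ is nonincreasing and $H(\delta)=d\delta^2$, so $H(x)\ge dx^2$ for $x\le\delta$. The integral vanishes for loads below $1.4$. Let $z=1-t$.

If $T\le1$, then $e=0$ and $\partial\psi=H(z)-H(z-x)-dx^2$. This lies between $H(x)-dx^2\ge0$ and $c\delta x$.

If $t<1<T$, then $0<z<x$ and $e=(x^2-z^2)/2+O(x^3)$. Hence
$$e+\partial\psi=cx^2-\big(z^2/2-H(z)\big)+O(x^3).$$
The function $z^2/2-H(z)$ is nonnegative and nondecreasing. So the main term lies between $H(x)-dx^2\ge0$ and $c\delta x$. As $x\le(1+\delta)u$, (6) follows.

If $t\ge1$, then (3) gives
$$e+\partial\psi=(h(T)-d)\,x^2+(d-h(T))^+\,\delta x+O(\delta^2x).$$
The main term lies between $0$ and $|h(T)-d|\,\delta x=|\frac1{2T}-dT|\,\delta u$. On $[1,2.1]$, the function $\frac1{2T}-dT$ decreases from $c$ to a value above $-0.25>-c$. ∎

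*Proof of Theorem 3.1.* Let $\beta(y)$ be $1$ for $y\le\ln1.95$, $0$ for $y\ge\ln2.05$ and linear in between. The family $\psi_y=\beta(y)\psi$ is $O(1)$-admissible. Let $C$ be the constant of Lemma 3.3. If $\delta\Lambda^2>1/(50C^2)$, a $(1+\delta)$-NE already proves the theorem. Otherwise $\delta\le1/200$, and we apply the lemma with $\tau=1/(50C\Lambda)$ and $\theta=C\delta/\tau$.

We obtain $s$ and $y$ with $|y_r-\lambda_r(s)|\le1/50$. Consider the marginals on $r$ that occur in a unilateral deviation from $s$.

- If $\beta(y_r)>0$, then $T\le2.05\exp(0.02)+\delta\le2.1$, so (6) holds.
- If $\beta(y_r)<1$, then $t\ge1.95\exp(-0.02)-\delta\ge1.9$. So $0\le e\le\delta u/3.8\le c\delta u$ by (3).

Hence the convex combination $e+\beta(y_r)\partial\psi$ obeys the bounds of (6) on every resource. For a best response $s'$ of player $i$, inequality (2) and property (b) give
$$(1-O(\delta^2))\,u_i(s')-(1+c\delta+O(\delta^2))\,u_i(s)\le O(\delta^2\Lambda^2)\,u_i(s').$$
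Rearranging proves the theorem. ∎

## 4 Games without Approximate Pure Nash Equilibria

Our counterexamples place players with two strategies, $0$ and $1$, on a line. Each player has to copy her predecessors, whatever her successors do. The players grow slowly along the line, until the last one is large enough to force the first ones to disagree with her.

**Definition 4.1.** A *template* consists of a weight $\mu>0$, a background load $B$, and participants $p=1,\dots,K$. The participants have integer offsets $0\le o_1<\dots<o_K$, relative demands $x_p\in(0,\delta]$ and sides $\sigma_p\in\{0,1\}$. The *mirror* of a template has all sides flipped.

A *copy at anchor $a\in\mathbb Z$* is a resource with background load $B$. The player at position $a+o_p$ places the relative demand $x_p$ on it if she plays $\sigma_p$, and nothing otherwise.

Let $\mathcal T$ be a finite family of templates that is closed under mirroring. Suppose every template is copied at every anchor with capacity $\mu$. For a profile $f:\mathbb Z\to\{0,1\}$, the utility of position $0$ is then
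$$v(f)=\sum_{\mathcal T}\ \sum_{p:\,\sigma_p=f(0)}\mu\,x_p\;g\Big(B+\sum_{q:\,\sigma_q=f(o_q-o_p)}x_q\Big)>0.$$
Let $f^b$ be $f$ with $f(0)$ set to $b$. We say that $\mathcal T$ has *gain* $\gamma$ if $v(f^1)\ge\gamma\,v(f^0)$ for every $f$ that equals $1$ on all negative integers.

**Lemma 4.2.** *Let $\mathcal T$ have gain $\gamma$, and let $1\le\alpha<\gamma\le1+\delta$. Then there is a $\delta$-share BAG without an $\alpha$-NE in which each resource is a copy of a template or always has a load in $[1,1+\delta]$.*

*Proof.* Let $N\ge1$ bound all offsets, and choose $\rho>1$ with $\rho^N\le\sqrt{\gamma/\alpha}$. There are *sources* at positions $1-N,\dots,0$ and *chain players* at positions $1,\dots,\ell$. The players at positions $\ell+1,\dots,\ell+N$ only have strategy $0$. Copy every template at every anchor $a\in[1-N,\ell]$, with capacity $\mu\rho^a$.

The utility of chain player $j$ from these copies lies between $\rho^{j-N}v$ and $\rho^jv$, where $v$ is evaluated at the profile shifted by $j$. Suppose all her predecessors play $1$. Then strategy $1$ gives her at least $\gamma\rho^{-N}>\alpha$ times the utility of strategy $0$. As $\mathcal T$ is closed under mirroring, the same holds with $0$ and $1$ exchanged.

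Choose $\eta\in(0,\delta)$ with $(1+\delta)/(1+\eta)>\alpha$. For every source and every $b\in\{0,1\}$, add a *control resource* with capacity $P$ and background load $1$. Strategy $b$ of this source places the relative demand $\eta$ on it, and strategy $b$ of player $\ell$ places $\delta-\eta$ on it. From the control resources, a source gets $\eta P/(1+\delta)$ if she agrees with player $\ell$, and $\eta P/(1+\eta)$ otherwise.

The remaining utility of a source is bounded independently of $P$ and $\ell$. So for large $P$, a source who agrees with player $\ell$ has an $\alpha$-move. Player $\ell$ gets at most $NP$ from the control resources, while her utility from the copies grows like $\rho^\ell$. So for large $\ell$, the preference established above also holds for her.

Suppose player $\ell$ plays $b$ in an $\alpha$-NE. Then all sources play $1-b$. By induction, all chain players play $1-b$ as well, including player $\ell$. This is a contradiction. ∎

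**Definition 4.3.** We define
$$\alpha^*_\delta:=\max_{0\le z\le\delta}\ \frac{\delta+\ln(1+z)}{z+\delta/(1+z)}.$$

The bound $\alpha^l_\delta$ of [6] is the same expression with $z/(1+z)$ in place of $\ln(1+z)$, so $\alpha^*_\delta>\alpha^l_\delta$. Table 1 lists some values.

| $\delta$ | 0.1 | 0.2 | 0.3 | 0.5 | 0.7 | 1 |
|---|---|---|---|---|---|---|
| $\alpha^u_\delta$ [6] | 1.0485 | 1.0946 | 1.1388 | 1.2232 | 1.3033 | 1.4181 |
| $\alpha^*_\delta$ | 1.0257 | 1.0496 | 1.0721 | 1.1137 | 1.1520 | 1.2047 |
| $\alpha^l_\delta$ [6] | 1.0170 | 1.0335 | 1.0497 | 1.0811 | 1.1114 | 1.1547 |

*Table 1: The new lower bound and the earlier bounds.*

**Lemma 4.4.** *The value $\alpha^*_\delta$ is nondecreasing in $\delta$, and $1+c\delta-O(\delta^2)\le\alpha^*_\delta\le1+c\delta$. For all $z\ge0$,*
$$\delta+\ln(1+z)\le\alpha_\delta^*\big(z+\delta/(1+z)\big).\tag{7}$$

*Proof.* For fixed $z$, the ratio is nondecreasing in $\delta$, because $z\ge\ln(1+z)/(1+z)$. From $\ln(1+z)\le z-\frac{z^2}{2(1+z)}$, the ratio is at most $1+(\delta z-z^2/2)^+/(\delta+z)$. Since $(1-c)^2=2c$, we have
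$$c\delta(\delta+z)-(\delta z-z^2/2)=(z-(1-c)\delta)^2/2\ge0,$$
which gives the upper bound. Taylor expansion at $z=(1-c)\delta$ gives the lower bound.

Inequality (7) holds by definition for $z\le\delta$. For $z\ge\delta$, the derivative of its right side is at least $1-\delta/(1+z)^2\ge1/(1+z)$, which is the derivative of its left side. ∎

**Theorem 4.5.** *Let $\delta\le1$ and $1\le\alpha<\alpha^*_\delta$. There is a $\delta$-share BAG without an $\alpha$-NE in which no load ever exceeds $1+\delta$. For small $\delta$ and some $\alpha=1+c\delta-O(\delta^2)$, there is such a game of size at most $\delta^{-7}$.*

*Proof.* Fix $z\in(0,\delta]$ and an integer $k$. We use one template and its mirror. The template has weight $1$ and background load $1-\delta$. Its *light* participants have offsets $0,\dots,k-1$, demand $z/k$ and side $1$. Its *heavy* participant has offset $k$, demand $\delta$ and side $0$. Let $f$ equal $1$ on the negative integers.

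Suppose position $0$ plays $0$. As the heavy participant of the template she meets all light ones and gets $\delta/(1+z)$. As a light participant of the mirror she gets at most $z$ in total. Hence $v(f^0)\le z+\delta/(1+z)$.

Suppose she plays $1$. As the heavy participant of the mirror she meets no light one and gets $\delta$. She is also a light participant in $k$ copies of the template, whose heavy participants are at positions $j=1,\dots,k$.

- If $f(j)=1$, the load of that copy is at most $1$, and she gets $z/k$.
- If $j$ is the $h$-th zero among $f(1),\dots,f(k)$, then exactly $h-1$ light participants are absent. The load is $1+z(k-h+1)/k$.

So her utility is smallest if all of $f(1),\dots,f(k)$ are zero, and
$$v(f^1)\ge\delta+\sum_{h=1}^k\frac{z/k}{1+zh/k}\ge\delta+\ln(1+z)-\frac{z^2}k.$$
For the best $z$, this gives a gain that tends to $\alpha^*_\delta$ as $k$ grows. Lemma 4.2 proves the first claim.

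For the second claim, take $N=k=\lceil1/\delta\rceil$. The gain is $\gamma=1+c\delta-O(\delta^2)$, and we let $\alpha=\gamma-\delta^2$. In Lemma 4.2 we can then choose $\rho=1+\Theta(\delta^3)$, $\eta=\delta/4$ and $P=O(1/\delta)$. Since $v(f^1)\ge\delta$, a length $\ell=O(\delta^{-3}\log(1/\delta))$ suffices. All background loads together need $\lceil1/\delta\rceil$ further players. Hence $n,m=O(\ell)$. ∎

Theorems 3.1 and 4.5 together give the threshold.

**Corollary 4.6.** *Let $S(\delta)\ge\delta^{-7}$ and $\log S(\delta)=o(1/\sqrt\delta)$ as $\delta\to0$. The infimum of all $\alpha$ such that every $\delta$-share BAG of size at most $S(\delta)$ has an $\alpha$-NE is $1+(2-\sqrt3+o(1))\,\delta$.*

The hardness result of [6] extends to the new bound.

**Theorem 4.7.** *Fix $\delta\le1$ and a rational $\alpha$ with $1<\alpha<\alpha^*_\delta$. Deciding whether a $\delta$-share BAG, given explicitly by rational numbers, has an $\alpha$-NE is NP-complete. This holds even if no load ever exceeds $1+\delta$.*

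*Proof.* Membership in NP is clear. We reduce from 3-SAT. By continuity we may assume that $\delta$ and all parameters in Theorem 4.5 are rational. We also take $P$ so large that a source gets at most $(\alpha-1)\eta P$ from the copies of templates.

Every variable is a player whose strategies are the two truth values. Every clause has its own instance of the game from Theorem 4.5, in which the background load of the control resources is lowered to $1-\delta$. It also has a *clause player* with the following strategies.

- Her *alarm* places the relative demand $\delta$ on all control resources of the instance. It also gives her utility $W$ from a private resource. We choose $W$ with $W+2NP\le\alpha W$.
- For each literal of the clause, she can place the relative demand $\eta$ on a separate resource with background load $1$ and capacity $W(1+\eta)/\eta$. The truth value that falsifies the literal places $\delta-\eta$ on this resource.

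A true literal thus gives her $W$, and a false one gives her less than $W/\alpha$. Finally, both strategies of a variable player use a private resource that is so valuable that she never has an $\alpha$-move.

If the variable players falsify a clause, its clause player has an $\alpha$-move unless she plays the alarm. The alarm restores the original instance, which has no $\alpha$-NE.

Conversely, take a satisfying assignment. Let each clause player choose a true literal, and let all positions play $0$. The chain players agree with their predecessors and have no $\alpha$-move. The control resources are never overloaded, so the sources have no $\alpha$-move either. Neither have the clause players, by the choice of $W$. ∎

When the overload is bounded, the value $\alpha^*_\delta$ is exact, and the size plays no role.

**Theorem 4.8.** *Let $\delta\le1/3$, and consider the $\delta$-share BAGs in which no load ever exceeds $4/3$. All of them have an $\alpha$-NE if and only if $\alpha\ge\alpha^*_\delta$. In that case every sequence of $\alpha$-moves in such a game is finite.*

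*Proof.* Necessity is Theorem 4.5. For sufficiency, let $\alpha=\alpha^*_\delta$. For $0\le x\le\delta$, define
$$\pi(x)=\max_{w\ge1}\Big(\ln w-\alpha(w-1)\big(1-\tfrac xw\big)\Big).$$
This function is nonnegative and nondecreasing. Replacing $\alpha$ by $\alpha^*_x\le\alpha$ can only increase the bracket, and by (7) the result is at most $(\alpha^*_x-1)x$. Hence
$$0\le \pi(x)\le\min\big((\alpha-1)x,\ cx^2\big).$$
For a state $X$ with load $L$, let
$$f(X)=\alpha\min(1,L)+\ln\max(1,L)-\sum_{x\in X}\pi(x).$$
By (2), it suffices to show $u\le\partial f\le\alpha u$ for $T\le4/3$.

If $T\le1$, then $\partial f=\alpha x-\pi(x)\in[x,\alpha x]$.

If $t\ge1$, then $\partial f=\ln(T/t)-\pi(x)$. The choice $w=T/t$ shows that $\pi(x)\ge \pi(x/t)\ge\ln(T/t)-\alpha x/T$, which is the upper bound. The lower bound follows from (3), since $x^2/(2T^2)\ge\frac9{32}x^2\ge cx^2$.

If $t<1<T$, then $\partial f=\alpha(1+x-T)+\ln T-\pi(x)$. The choice $w=T$ gives the upper bound. For fixed $x$, the difference $\partial f-x/T$ is concave in $T\in[1,1+x]$. Since $1+x\le4/3$, it is nonnegative at both endpoints by the previous cases. ∎

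## 5 Saturated Games

The templates of Section 4 move the load back and forth across the capacity. We now exclude this, so that every resource is always shared proportionally. In games of moderate size, the linear term then disappears.

**Theorem 5.1.** *Every saturated $\delta$-share BAG with $\delta\le1$ has a $(1+O(\delta^{3/2}\Lambda))$-NE. The hidden constant is absolute.*

*Proof.* Let $\zeta>0$ be a parameter, and put $R_y=\max(1,\exp(y+\zeta))$. For a state with load $L$ and sum of squares $Q$, let
$$\psi_y=-\frac Q{2\max(L,R_y)^2}.$$
From $Q\le\delta L$ we get $|\partial\psi_y|\le x^2g(T)^2/2+\delta xg(t)^2\le3\delta u$ and $|\psi_y-\psi_{y'}|\le\delta|y-y'|$. So the family is $3$-admissible for every $\zeta$. Let $C$ be the constant of Lemma 3.3.

We may assume that $\sqrt\delta\Lambda$ is below a small constant, since otherwise a $(1+\delta)$-NE suffices. Apply the lemma with $\theta=\tau=\sqrt{C\delta}$ and $\zeta=C\tau\Lambda+\delta$. In any unilateral deviation from the resulting profile, the loads $T$ on resource $r$ satisfy
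$$T\le R_{y_r}\le T\exp(O(\zeta)).$$
Hence $\partial\psi_{y_r}=-x^2/(2R_{y_r}^2)$.

All profiles have loads at least $1$, so we may replace $\phi(T)$ by $1+\ln T$ without changing $\Phi_y$. The marginals are then
$$\ln\frac Tt-\frac{x^2}{2R_{y_r}^2}=u+\frac{x^2}{2T^2}-\frac{x^2}{2R_{y_r}^2}+O(\delta^2)u=(1\pm O(\delta\zeta))\,u.$$
By (2) and property (b), the profile is a $(1+O(\delta\zeta+\theta\delta\Lambda))$-NE. ∎

One might expect the factor $\Lambda$ to be an artifact of the proof. We show that the bound cannot be made independent of the size. The difficulty is that the successors of a player can change her loads by a constant, whereas the gain we are after is of order $\delta$. We therefore spread out the offsets so that every behavior of the successors looks like independent coin flips.

**Lemma 5.2.** *For every $K$ and $\varepsilon>0$, there are bounded random integers $1\le o_1<\dots<o_K$ with the following property. For every $f:\mathbb N\to\{0,1\}$ there is a random variable $Z\in[0,1]$ such that, for all $p$ and all $I\subseteq\{p+1,\dots,K\}$,*
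$$\Big|\Pr\big[f(o_q-o_p)=1\text{ for all }q\in I\big]-\mathbb E\,Z^{|I|}\Big|\le\varepsilon.$$

*Proof.* We use the following result, stated as Theorem 10 in [12]. For every $M$ and $\varepsilon>0$, there are bounded random integers $1\le o_1<\dots<o_M$ such that any two subsequences of equal length, given by fixed index sets, have total variation distance at most $\varepsilon/2$.

Take $M>K+K^2/\varepsilon$ and keep the first $K$ terms as offsets. Let $Z$ be the average of $f(o_q-o_1)$ over $q=2,\dots,M$. Then $\mathbb EZ^{j}$ is the probability that $f(o_q-o_1)=1$ for $j$ independent uniform indices $q$. For $j\le K$, these indices are distinct except with probability $\varepsilon/2$. If they are distinct and $j=|I|$, then together with the index $1$ they select a subsequence within distance $\varepsilon/2$ of the one selected by $\{p\}\cup I$. ∎

**Theorem 5.3.** *For every sufficiently small $\delta$, there is a saturated $\delta$-share BAG with all loads in $[1,3]$ that has no $(1+\delta/20)$-NE.*

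*Proof.* We construct templates with gain $1+\delta/18-O(\delta^2)$ when $\delta=1/k$ for an integer $k$. For other $\delta$ we use $1/\lceil1/\delta\rceil=\delta-O(\delta^2)$ instead. Lemma 4.2 then proves the theorem.

The background load is $1$. The first $k$ participants are *heavy*, with demand $\delta$ and side $0$. The next $k^2$ are *light*, with demand $\delta^2$ and side $1$. Let $K=k+k^2$. For every outcome of the offsets in Lemma 5.2, we include this template and its mirror, with the probability of the outcome as their weight. All loads lie in $[1,3]$.

Let $f$ equal $1$ on the negative integers. The value $v(f^b)$ is a sum, over the roles $p$ in the template and in the mirror, of expectations of fixed functions of the bits $f(o_q-o_p)$, $q>p$. Let $v^b_z$ be the same sum with these bits replaced by independent bits $\xi_q$ that equal $1$ with probability $z$. Every function of bits is a multilinear polynomial. So for small enough $\varepsilon$, Lemma 5.2 gives
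$$|v(f^b)-\mathbb E\,v^b_Z|\le\delta^2\qquad\text{for }b=0,1.$$
The demands of side $0$ in the template and its mirror add up to $2$, so $v(f^0)\le2$. It therefore suffices to prove
$$v^1_z-v^0_z\ge\delta/9-O(\delta^2)\qquad\text{uniformly in }z\in[0,1].\tag{8}$$
By continuity we may assume $z<1$.

Consider the template or its mirror. Let $d_p=x_p$ if $\sigma_p=1$, and $d_p=-x_p$ otherwise. Then $\sum_pd_p=0$, and the load is $2$ if all participants play $0$. If the predecessors of $p$ play $1$ and $p$ plays $0$, the load is
$$Y_p=2+\sum_{q<p}d_q+\sum_{q>p}\xi_qd_q.$$
If she plays $1$ instead, it is $W_p=Y_p+d_p$. When she is present, her utility is $|\ln W_p-\ln Y_p|-e_p$, where $e_p$ is the error from (3). Summing over the template and its mirror,
$$v^1_z-v_z^0=\sum_p\mathbb E[\ln W_p-\ln Y_p]+\sum_{p:\,\sigma_p=0}\mathbb E\,e_p-\sum_{p:\,\sigma_p=1}\mathbb E\,e_p.\tag{9}$$

*The logarithmic terms telescope.* Put $W_0=2+\sum_q\xi_qd_q$. Then $W_{p-1}=Y_p+\xi_pd_p$ for all $p$, so
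$$\mathbb E\ln W_p-\mathbb E\ln W_{p-1}=(1-z)\,\mathbb E[\ln W_p-\ln Y_p].$$
We have $W_K=2$. The variable $W_0$ lies in $[1,3]$, has mean $2$ and has variance at least $z(1-z)\delta$. Since the second derivative of $\ln$ is at most $-1/9$ on $[1,3]$,
$$\ln2-\mathbb E\ln W_0\ge z(1-z)\delta/18.$$
The template and its mirror together thus contribute at least $z\delta/9$ to the first sum in (9).

*The errors favor strategy $1$.* The light participants contribute $O(\delta^2)$ in total. Let $y=1-z$. The load seen by the $p$-th heavy participant has variance $O(\delta)$. Its mean is $2-yp\delta+O(\delta)$ in the template, where her side is $0$. It is $2+yp\delta$ in the mirror, where her side is $1$. By (3), the last two sums in (9) together equal
$$\frac\delta2\int_0^1\Big(\frac1{(2-yw)^2}-\frac1{(2+yw)^2}\Big)dw\pm O(\delta^2)=\frac{y\,\delta}{2(4-y^2)}\pm O(\delta^2).$$
This is at least $(1-z)\delta/8-O(\delta^2)$. Adding the two contributions proves (8). ∎

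By Theorem 5.1, every game with the properties in Theorem 5.3 has size $2^{\Omega(1/\sqrt\delta)}$. Without the saturation point, instability of order $\delta$ thus still occurs, but only in games of at least this size.
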